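\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\E{\mathsf{E}}
\def\Var{\mathsf{Var}}
\def\MSE{\mathsf{MSE}}
\def\Exp{\mathsf{Exp}}
\def\tail{\mathsf{tail}}
\def\TV{\mathsf{TV}}
\def\negl{\mathrm{negl}}
\def\bnu{\boldsymbol{\nu}}
\def\br{\boldsymbol{r}}
\def\bxi{\boldsymbol{\xi}}
\def\ba{\boldsymbol{a}}
\def\sd{\mathbin{\triangle}}

\title{WOR in One Pass:\\ Exact, Unbiased and Coordinated $\ell_p$ Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A weighted sample drawn without replacement (WOR) by the bottom-$k$ method has a known distribution, gives unbiased estimates, and is coordinated with samples of other datasets. For $\ell_p$ sampling of unaggregated data, small sketches were known to provide all three properties only with two passes. We show what one pass can do. For $p\in(0,2]$ we give a linear sketch of size $\tilde O(k\varepsilon^{-p})$ whose output is, with high probability, the exact bottom-$k$ sample for seeds that are i.i.d.\ exponential and lie within a factor $1\pm\varepsilon$ of the prescribed seeds. It estimates every function of frequency with polynomially small bias, and nearly matches the two-pass variance for H\"older exponents down to $p/2$, which is the limit.

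Coordination has a threshold at $p=1$. For $p\le1$, polylogarithmic space gives a perfect sampler whose outputs on two datasets differ with $1\pm\varepsilon$ times the ideal probability, up to a polynomially small term. For every $p>1$, even a polynomial factor requires $\Omega(n)$ bits, and our sketch attains the optimal tradeoff between size and coordination up to logarithmic factors.
\end{abstract}

\section{Introduction}

A weighted sample can stand in for a large dataset long after the data is gone. Three properties of bottom-$k$ samples make this work. Their distribution is known exactly. They give unbiased estimates of statistics chosen after the sample is drawn. And they are \emph{coordinated}: similar datasets that use the same random seeds get similar samples.

These properties are easy to obtain from a table of keys and weights. We are interested in \emph{unaggregated} data, a stream or distributed collection of signed updates to keys $x\in[n]$. The frequency $\nu_x$ is the sum of the updates to $x$, and $\ell_p$ sampling uses the weights $|\nu_x|^p$. We want to compute the sample from a composable sketch of size close to $k$.

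Cohen, Pagh and Woodruff~\cite{CPW} solved this problem for $p\in(0,2]$ with two passes. Their method, WORp, finds candidate keys in the first pass and counts them exactly in the second. They also gave two one-pass methods. One returns an approximate sample and biased estimates. The other returns keys with nearly the right distribution, but does not use the seeds and does not provide unbiased estimates of functions of frequency. We ask which of these losses are necessary.

\paragraph{The case for one pass:} Network traffic and gradient updates usually cannot be replayed. A sketch that needs a second pass also cannot be stored and later merged with another, since the second pass depends on the merged data. Settling for approximation has its own cost. When many estimates are averaged, their variance shrinks but their bias remains.

\paragraph{The case for coordination:} Coordinated samples are locality-sensitive hashes, and they are the basis of similarity search and change detection~\cite{BEJ,Broder}. These uses concern datasets that are close. If two datasets differ in a fraction $\delta$ of their weight, their samples should differ in a fraction about $\delta$ of their keys. Approximating each sample to within $\varepsilon$ says nothing of this kind once $\delta\ll\varepsilon$.

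\paragraph{Related work.}
Bottom-$k$ sampling and its estimators are developed in~\cite{Rosen,CK}. Weighted MinHash and correlated sampling~\cite{MMT,Ioffe,MJ,BGHKRS} give coordinated samples from aggregated weights. For positive updates and $p\le1$ there are small one-pass WOR sketches~\cite{CCD,CG,PW}. They use fresh randomness for every update, so equal frequency vectors need not give equal samples.

For signed updates, approximate $\ell_p$ samplers~\cite{MW,AKO,JST} were followed by perfect ones~\cite{JW}, which now have polylogarithmic update time~\cite{SWZ,WZ}. Here ``perfect'' means polynomially small error; zero error is impossible in small space~\cite{JWZ}. These samplers return one key, and the WOR reduction of~\cite{CPW} updates $\Omega(k)$ copies. We know of no coordination guarantee for them. The continuous sampler of~\cite{LNSW} changes rarely along one insertion-only stream, which is a different requirement from agreement between separately processed streams.

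We borrow three techniques. Scaling keys randomly and then finding heavy hitters comes from~\cite{AKO,JST,CPW}. Estimating powers and Taylor series by products of independent estimates is used with $\ell_p$ samplers in~\cite{WXZ,LNSW}, and~\cite{LNSW} obtains nearly unbiased moment estimates this way. Randomized telescoping is a standard way to remove bias~\cite{RG}; multiple precision levels are used with sketches in~\cite{LNSW,WXZ2}.

\paragraph{Contributions:} We give one linear sketch, of size $\tilde O(k\varepsilon^{-p})$, in which an update touches $O(\log^2n)$ counters whatever $k$ is. The following hold up to polynomially small errors.
\begin{itemize}
\item \emph{Exact samples} (Theorem~\ref{thm:exact}). The output, including the ranks, is a true bottom-$k$ sample. The error of the sketch is absorbed by a $1\pm\varepsilon$ change of the seeds that preserves their joint distribution. The size is optimal up to logarithmic factors.
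\item \emph{Unbiased estimates} (Theorem~\ref{thm:est}). Every function of frequency is estimated without bias. For H\"older exponent at least $p/2$, the variance is close to that of two-pass WORp. No smaller exponent works (Theorem~\ref{thm:lbest}).
\item \emph{Coordination} (Theorem~\ref{thm:coord}). For datasets at distance $\delta$, the expected number of differing keys is within $\varepsilon k\delta^{\min(1,1/p)}$ of the ideal. For $p\le1$ this yields a weighted MinHash for unaggregated data. For $p>1$ the term $\varepsilon k\delta^{1/p}$ is optimal among all one-pass algorithms, even for positive updates (Theorem~\ref{thm:lb}). So locality-sensitive $\ell_p$ sampling with $p\in(1,2]$ takes linear space in one pass and polylogarithmic space in two.
\end{itemize}

\section{Preliminaries}

Fix $p\in(0,2]$ and a constant $c>0$. Frequencies are integers of magnitude at most $M=n^{O(1)}$, and $n^{-O(1)}\le\varepsilon\le1$. Hash functions are fully random and are not charged to the sketch; this also applies to our lower bounds. The decoder may use real arithmetic. We assume that there are at least as many nonzero frequencies as requested keys, since otherwise sparse recovery returns the whole dataset.

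Let $L=\lceil C\log n\rceil$. A quantity is \emph{negligible}, written $\negl$, if it is at most $n^{O(1)}e^{-\Omega(L)}$ with constants independent of $C$. We choose the constant $C$ last, so that all negligible terms are below $n^{-c}$. The notation $\tilde O$ hides powers of $\log n$.

\subsection{Bottom-$k$ sampling by power of frequency}

Let $w_x=|\nu_x|^p$, and let the \emph{seeds} $r_x\sim\Exp[1]$ be independent. The \emph{rank} of $x$ is $r_x/w_x$. The $p$-ppswor sample consists of the $k$ keys of smallest rank, with their ranks. We denote its set of keys by $S(\bnu;\br)$. If $\tau$ is the $(k+1)$-st smallest rank and $f(0)=0$, then
\begin{equation}\label{eq:ht}
f^*_x=\frac{f(\nu_x)}{1-e^{-w_x\tau}}\ \text{ for }x\in S(\bnu;\br),\qquad f^*_x=0\ \text{ otherwise,}
\end{equation}
is an unbiased estimate of $f(\nu_x)$~\cite{CK}. It is the estimate that two-pass WORp computes.

\subsection{Distance between datasets}

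Let $\theta_k(\bnu)$ be the largest $\theta$ with $\sum_x\min(1,w_x/\theta)=k$. This is the usual threshold of sampling with probability proportional to size. We have $\theta_1=\|\boldsymbol w\|_1$ and $\theta_k\le\|\tail_j(\boldsymbol w)\|_1/(k-j)$ for $j<k$, where $\tail_j$ deletes the $j$ entries of largest magnitude.

Write $\omega_x=\mathrm{sign}(\nu_x)w_x$. Primes will always refer to a second dataset $\bnu'$. With $\theta=\min(\theta_k(\bnu),\theta_k(\bnu'))$, define
\begin{equation}\label{eq:dist}
d_x=\frac{|\omega_x-\omega'_x|}{\max(w_x,w'_x,\theta)},\qquad \delta=\delta(\bnu,\bnu')=\frac1k\sum_xd_x .
\end{equation}
For nonnegative datasets of equal total weight with no weight above $\theta$, this is twice the total variation distance between the normalized weights. A heavier key is charged only for its relative change.

\begin{lemma}\label{lem:ideal}
Except with negligible probability, at least $k$ keys have rank at most $2L/\theta_k(\bnu)$. Moreover, $\E|S(\bnu;\br)\sd S(\bnu';\br)|\le4Lk\delta+\negl$.
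\end{lemma}
\begin{proof}
Make each key of weight at least $\theta_k/2$ a group. Pack the others greedily into groups of weight in $[\theta_k/2,\theta_k)$, leaving less than $\theta_k/2$. Each group contributes at most $1$ to the sum defining $\theta_k$, so there are at least $k$ groups. The least rank in a group exceeds $2L/\theta_k$ with probability at most $e^{-L}$.

We may therefore truncate all ranks in both datasets at $2L/\theta$, breaking ties by key. Change the weights one at a time. Changing $w_x$ alters the sample, by two keys, only if the rank of $x$ crosses the $k$-th smallest of the other ranks. This has probability at most $\sup_{t\le2L/\theta}|e^{-w_xt}-e^{-w'_xt}|\le2Ld_x$.
\end{proof}

\subsection{CountSketch}

A \emph{table} is a \texttt{CountSketch}~\cite{CCF} of a vector $\boldsymbol z$ with $L$ independent rows of $B$ buckets. A row gives each key a random bucket and a random sign, and stores the signed sum of each bucket. The \emph{row estimate} of $z_x$ is its sign times the sum in its bucket. The error of this estimate does not depend on $z_x$. Given $\sigma>0$, a row is \emph{good for $x$} if the error has magnitude at most $\sigma$ and all other keys $y$ in the bucket have $|z_y|\le\sigma$.

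\begin{lemma}\label{lem:cs}
If $\sum_y\min(1,|z_y/\sigma|^p)\le B/500$ then, except with negligible probability, every key has more than $L/2$ good rows.
\end{lemma}
\begin{proof}
Since $\min(1,t^2)\le\min(1,|t|^p)$, Markov's inequality shows that the other keys in the bucket have $\sum z_y^2>\sigma^2/10$ with probability at most $1/50$. Otherwise the row is good with probability at least $9/10$, by Chebyshev's inequality. Apply a Chernoff bound and a union bound.
\end{proof}

The median of a list of even length is the mean of its two middle entries. The median is an odd function and is $1$-Lipschitz in the maximum norm. If more than half of a list lies in $[-\sigma,\sigma]$, then so does the median, and clipping all entries to that interval does not change it.

\section{Overview}

A sketch can determine a rank only approximately. Our plan is to return an approximate rank that has exactly the right distribution.

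\paragraph{Splitting the seeds.} Draw independent $r^+_x\sim\mathsf{Gamma}[L-1,1]$ and put
\[
g_x=(r_x+r_x^+)/L,\qquad b_x=r_x/g_x,\qquad z_x=\nu_x/b_x^{1/p}.
\]
By the beta--gamma identity, $b_x$ and $g_x$ are independent. The variable $b_x/L$ is $\mathsf{Beta}[1,L-1]$, so $b_x\le L$ and $b_x$ has density at most $1$. In particular,
\begin{equation}\label{eq:b}
\Pr[b_x<e^{-L}]\le e^{-L},\qquad \E\big[\min(1,t/b_x);\,b_x\ge e^{-L}\big]\le2L\min(1,t)\quad(t\geq 0).
\end{equation}
The variable $g_x$ has density $\gamma(s)\propto s^{L-1}e^{-Ls}$, and we denote its distribution function by $G$. It lies in $[1/2,2]$ except with probability $2e^{-L/6}$. The rank of $x$ is $g_x/|z_x|^p$. We sketch $\boldsymbol z$ and save $g_x$ for the decoder.

\paragraph{Correcting a rank.} Suppose we have estimates $Z_0,\dots,Z_L$ of $z$. We estimate the whole distribution function of $g/|z|^p$ without bias and then invert it. Let $A_m(s)$ be the $m$-th Taylor coefficient of $u\mapsto G(su^p)$ at $u=1$. Put $a_j=Z_j/Z_0-1$ and
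\begin{equation}\label{eq:rank}
\Phi_{\ba}(s)=\sum_{m=0}^LA_m(s)\,a_1\cdots a_m,\qquad
Y=\inf\{s\in[0,4]:\Phi_{\ba}(s)\ge G(g)\},\qquad T=\frac{Y}{|Z_0|^p},
\end{equation}
with $Y=4$ if the set is empty. If $Z_j=z(1+\xi_j)$, then $T|z|^p$ depends only on $\bxi=(\xi_0,\dots,\xi_L)$ and $g$. Call it $\Gamma(\bxi,g)$. Appendix~\ref{app:rank} proves the following.

\begin{lemma}\label{lem:rank}
Let $\eta\le10^{-4}/L$ and $\bxi,\bxi'\in[-\eta,\eta]^{L+1}$.
\begin{enumerate}
\item[(i)] Let $g\in[1/2,2]$. If $\|\ba\|_\infty\le3\eta$ then $|Y-g|\le250\eta$. Also $\Gamma(\bxi,g)=(1\pm O(\eta))g$ and $\Gamma(\boldsymbol0,g)=g$.
\item[(ii)] If $\xi_0,\dots,\xi_L,g$ are independent and $\E\xi_j=0$ for all $j$, then the laws of $\Gamma(\bxi,g)$ and $g$ are at negligible total variation distance.
\item[(iii)] For fixed $\bxi,\bxi',t$, the probability over $g$ that $t$ lies between $\Gamma(\bxi,g)$ and $\Gamma(\bxi',g)$, endpoints included, is $O(L)\|\bxi-\bxi'\|_\infty+\negl$.
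\end{enumerate}
\end{lemma}

\paragraph{Separating the keys.} To get the joint distribution right, the errors must be independent across keys. This fails when two keys read the same bucket. We therefore let only one key, its \emph{owner}, read each bucket. Owners are chosen using a separate table. A random perturbation makes this choice stable under small changes of the data.

\section{Exact samples in one pass}\label{sec:exact}

Set $\eta=c_0\varepsilon/L^{6+3/p}$ for a small constant $c_0$, and $B=\lceil2\cdot10^6L^2k\eta^{-p}\rceil$.

\begin{itemize}
\item {\bf Sketch:} Keep $L+2$ independent tables of $\boldsymbol z$: a \emph{pilot} table and \emph{main} tables $0,\dots,L$.
\item {\bf Assign owners:} Let $\hat z_x$ be the median of the row estimates in the pilot table. The \emph{priority} of $x$ is $|\hat z_x|e^{\upsilon_x}$, where the $\upsilon_x\sim U[0,1]$ are independent hash values. Each bucket of a main table is owned by the key of highest priority hashed to it, with ties broken by key.
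\item {\bf Compute ranks:} Let $Z_{xj}$ be the median of the row estimates of $z_x$ over the rows of table $j$ where $x$ is an owner, or $0$ if there are none. If $0<|Z_{x0}|\le2|\hat z_x|$ and $|Z_{xj}/Z_{x0}-1|\le3\eta$ for all $j$, compute $T_x$ from these estimates and $g_x$ by~\eqref{eq:rank}. Otherwise set $T_x=\infty$.
\item {\bf Produce a sample:} Return the $k$ pairs $(x,T_x)$ with smallest $T_x$.
\end{itemize}

The sketch is linear and hence composable. It has $O(kL^4\eta^{-p})=\tilde O(k\varepsilon^{-p})$ counters, and an update touches $O(L^2)$ of them.

\begin{theorem}\label{thm:exact}
For every $\bnu$ there are i.i.d.\ $\Exp[1]$ variables $\tilde r_x$, defined jointly with the randomness of the sketch, such that the following holds with probability at least $1-n^{-c}$. The output is the $p$-ppswor sample of $\bnu$ with seeds $\tilde\br$, ranks included, and $|\tilde r_x/r_x-1|\le\varepsilon$ for all $x$.
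\end{theorem}

\begin{proof}
Call $\theta$ \emph{admissible} if $\theta\le\theta_k(\bnu)$ and $\sum_x\min(1,w_x/\theta)\le2k$. The value $\theta_k(\bnu)$ is admissible, and we will need other values later. Fix an admissible $\theta$ and define, for the analysis only,
\[
\lambda=(\theta/200L)^{1/p},\qquad\sigma=\eta\lambda,\qquad H=\{x:|z_x|\ge\lambda\}.
\]

\emph{The typical event.} By~\eqref{eq:b} and a Chernoff bound, $\sum_x\min(1,|z_x|^p/\theta)\le10Lk$ except with negligible probability. In that case
\begin{equation}\label{eq:load}
\sum_x\min(1,|z_x/\sigma|^p)\le10Lk\,\theta/\sigma^p\le B/1000 .
\end{equation}
The \emph{typical event} is that~\eqref{eq:load} holds, every key has a majority of good rows in every table, all $g_x$ lie in $[1/2,2]$, and at least $k$ keys have rank at most $2L/\theta$. By Lemmas~\ref{lem:ideal} and~\ref{lem:cs}, it fails with negligible probability.

On this event $|\hat z_x-z_x|\le\sigma$ for all $x$. A key $x\in H$ has priority at least $\lambda-\sigma$, while its competitors in a good row have priority at most $2e\sigma$. So $x$ is an owner in all its good rows. It follows that $|Z_{xj}-z_x|\le\sigma\le\eta|z_x|$ for all $j$, and that $T_x$ is finite.

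\emph{The new seeds.} Whether or not the typical event holds, let $\xi_{xj}=Z_{xj}/z_x-1$ if $x\in H$ and this number lies in $[-\eta,\eta]$, and let $\xi_{xj}=0$ otherwise. Put
\begin{equation}\label{eq:rhat}
\hat r_x=b_x\,\Gamma(\bxi_x,g_x).
\end{equation}
Condition on $\boldsymbol b$, the pilot table, the $\upsilon_x$, and all bucket assignments. This fixes $H$ and the owners. The variable $\xi_{xj}$ now depends only on the signs in the buckets of table $j$ owned by $x$. These sets of signs are disjoint, so all the $\xi_{xj}$ are independent. Flipping the signs of $x$ in table $j$ negates $\xi_{xj}$, so $\E\xi_{xj}=0$. The $g_x$ are independent of all these variables.

By Lemma~\ref{lem:rank}(ii), the law of $\hat\br$ is at negligible distance from that of $(b_xg_x)_x=\br$. A maximal coupling gives an i.i.d.\ exponential vector $\tilde\br$ that equals $\hat\br$ except with negligible probability. By Lemma~\ref{lem:rank}(i), on the typical event $\hat r_x=(1\pm O(\eta))r_x$ for all $x$.

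\emph{The output.} Assume the typical event. For $x\in H$ we have $T_x=\hat r_x/w_x$. For $x\notin H$ we have $\hat r_x/w_x=r_x/w_x\ge100L/\theta$. Such a key also has $|\hat z_x|\le2\lambda$, and so $T_x\ge\frac13(4\lambda)^{-p}>4L/\theta$. At least $k$ keys have $r_x/w_x\le2L/\theta$. These lie in $H$ and have $T_x\le3L/\theta$. Hence the $k$ smallest values of $T_x$ and of $\hat r_x/w_x$ coincide and belong to the same keys.
\end{proof}

This proof needs only $\eta=c_0\min(\varepsilon,1/L)$. So $O(k\log^{4+p}n)$ counters suffice for an exact sample.

\paragraph{Word size.} Cap the multipliers $b_x^{-1/p}$ at $e^{L/p}$ and round them to multiples of $2^{-L}$. The counters then have $O(\log n)$ bits. Outside a negligible event, each $b_x$ changes by a negligible relative amount. This changes the conditional law of $b_xg_x$ negligibly in total variation. Our other uses of the law of $b_x$ are probabilities of intervals and expectations of bounded functions that are $n^{O(1)}$-Lipschitz in the multipliers, and these also change negligibly. We therefore ignore rounding.

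\section{Unbiased estimates}

The estimate~\eqref{eq:ht} needs the exact frequency of a sampled key. We give each key a random level of precision, and a small chance of being counted exactly. Let $k\ge2$ and $J=\lceil p\log_2(4M)\rceil\le L$.

\begin{itemize}
\item {\bf Sketch:} Keep the sketch of Section~\ref{sec:exact} for sample size $k+1$. Draw independent levels $\ell_x\in\{0,\dots,J\}$ with $\Pr[\ell_x\ge j]=2^{-j}$. For $j=0,\dots,J$, keep a further table of $\boldsymbol z$ restricted to the keys with $\ell_x\ge j$.
\item {\bf Produce a sample:} Let $S$ be the first $k$ keys returned. Let $\bar\tau$ be the larger of the last rank and a sufficiently small $\tau_0=n^{-O(1)}$. For $x\in S$ and $j\le\ell_x$, multiply the median estimate of $z_x$ at level $j$ by $b_x^{1/p}$. Store the nearest nonzero integer $V_{xj}\in[-M,M]$.
\item {\bf Estimation:} Given $f$, let $h(v)=f(v)/(1-e^{-|v|^p\bar\tau})$. Set $\hat f_x=0$ for $x\notin S$, and otherwise
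\[
\hat f_x=h(V_{x0})+\sum_{j=1}^{\ell_x}2^j\big(h(V_{xj})-h(V_{x,j-1})\big).
\]
\end{itemize}

Call $f$ \emph{$\alpha$-regular} if $|f(v')-f(v)|=O(|f(v)|\,|v'/v-1|^\alpha)$ whenever $|v'/v-1|\le1/2$. Fixed powers, $\min(|v|,t)$ and $\log(1+|v|)$ are $1$-regular. Let $\|f\|_\infty$ be the maximum of $|f|$ on the integers in $[-M,M]$.

\begin{theorem}\label{thm:est}
For every $f$ with $f(0)=0$ and every key $x$, $|\E\hat f_x-f(\nu_x)|\le n^{-c}\|f\|_\infty$. If $f$ is $\alpha$-regular with $p/2\le\alpha\le1$, then for all coefficients $\beta_x\in[-1,1]$,
\[
\MSE\Big[\sum_x\beta_x\hat f_x\Big]\le\Var\Big[\sum_x\beta_xf_x^*\Big]+O(1)\sum_x\beta_x^2\,\varepsilon_x^{2\alpha}\,\E[(f_x^*)^2]+n^{-c}\|f\|_\infty^2,
\]
where $\varepsilon_x=\varepsilon\min(1,\theta_{k+1}(\bnu)/w_x)^{1/p}$.
\end{theorem}

The proof is in Appendix~\ref{app:est}. Because $\varepsilon_x$ decreases for heavy keys, the tail-norm advantage of WOR sampling is preserved. For example, take $p=1$ and $f(v)=v$. The estimates form a $k$-sparse vector whose mean is $\bnu$, up to a polynomially small error. Its expected squared error is at most $1+O(\varepsilon^2)$ times that of two-pass WORp, plus $O(\varepsilon^2\|\tail_{\lfloor k/2\rfloor}(\bnu)\|_1^2/k)$.

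\section{Coordination}

Sketch $\bnu$ and $\bnu'$ separately, with the same seeds and hash functions, and let $S$ and $S'$ be the sets returned. The pair $(S,S')$ is close to an ideally coordinated pair, with an error that shrinks with the distance~\eqref{eq:dist}. Let $\bar p=\max(1,p)$.

\begin{theorem}\label{thm:coord}
For all $\bnu,\bnu'$ there are i.i.d.\ $\Exp[1]$ seeds $\tilde\br$, defined jointly with the randomness of the sketch, such that
\[
\E|S\sd S(\bnu;\tilde\br)|+\E|S'\sd S(\bnu';\tilde\br)|\le\varepsilon k\min(1,\delta)^{1/\bar p}+n^{-c}.
\]
In particular, $\E|S\sd S'|$ differs from $\E|S(\bnu;\br)\sd S(\bnu';\br)|$ by at most this amount.
\end{theorem}

The proof is in Appendix~\ref{app:coord}. For $k=1$ and $p\le1$ it gives a multiplicative guarantee. Let $\mu=\boldsymbol w/\|\boldsymbol w\|_1$, and let $\TV$ be the total variation distance between $\mu$ and $\mu'$.

\begin{corollary}\label{cor:lsh}
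For $p\le1$ there is a one-pass perfect $\ell_p$ sampler of size $\tilde O(\varepsilon^{-p})$ such that, for any two streams with nonnegative final frequencies,
\[
\Pr[S\ne S']=(1\pm\varepsilon)\Pr[S(\bnu;\br)\ne S(\bnu';\br)]\pm n^{-c}\le(1+\varepsilon)\frac{2\,\TV}{1+\TV}+n^{-c}.
\]
\end{corollary}
\begin{proof}
The key returned does not change when a dataset is multiplied by a positive constant, and the proof of Theorem~\ref{thm:coord} does not use integrality. So assume $\boldsymbol w=\mu$ and $\boldsymbol w'=\mu'$. Then $\delta=2\,\TV$, and the two probabilities differ by at most $\varepsilon\,\TV+n^{-c}$. The ideal samples differ with probability at least $\TV$, as in any coupling. For the last inequality, both ideal samples equal a key $x$ of the common support with probability $1/\sum_y\max(\mu_y/\mu_x,\mu'_y/\mu'_x)$~\cite{MJ}. This is at least $\min(\mu_x,\mu'_x)/(1+\TV)$. Sum over $x$.
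\end{proof}

\section{Lower bounds}

For $p>1$, Lemma~\ref{lem:ideal} and Theorem~\ref{thm:coord} give $\E|S\sd S'|\le k(4L\delta+\varepsilon\delta^{1/p})+O(n^{-c})$. The term in $\delta^{1/p}$ dominates for close datasets. It cannot be improved, even by an algorithm that ignores the seeds and samples only approximately.

\begin{theorem}\label{thm:lb}
There is a constant $c_1>0$ with the following property. Let $p\in(1,2]$, $k\le n/3$, $A\ge1$ and $0\le\varepsilon\le c_1$, and put
\[
m=\lfloor\min\{(c_1/\varepsilon)^p,\,n/3k\}\rfloor,\qquad V=\lceil(Am/c_1)^{1/(p-1)}\rceil .
\]
Consider a one-pass algorithm for positive updates and frequencies at most $V$. Suppose its output set is within total variation distance $c_1$ of the key set of a $p$-ppswor sample of size $k$. Suppose also that any two runs with the same randomness satisfy
\[
\E|S\sd S'|\le k\,(A\delta+\varepsilon\delta^{1/p}+c_1/V).
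\]
Then the algorithm uses $\Omega(km)=\Omega(\min\{k\varepsilon^{-p},n\})$ bits.
\end{theorem}

For $k=1$ we have $\TV\le\|\boldsymbol w-\boldsymbol w'\|_1/\max(\|\boldsymbol w\|_1,\|\boldsymbol w'\|_1)\le\delta$. Taking $\varepsilon=0$ gives the counterpart of Corollary~\ref{cor:lsh}.

\begin{corollary}
Let $p\in(1,2]$ and $A=n^{O(1)}$, and let the constant $c$ and the polynomial $M$ be large enough. A one-pass perfect $\ell_p$ sampler with $\Pr[S\ne S']\le A\cdot\TV+n^{-c}$ on positive streams uses $\Omega(n)$ bits.
\end{corollary}

The size in Theorem~\ref{thm:exact} and the exponent in Theorem~\ref{thm:est} are also tight.

\begin{theorem}\label{thm:lbest}
(i) If $\varepsilon$ is below a suitable constant and $k\varepsilon^{-p}\le n$, a one-pass algorithm with the guarantee of Theorem~\ref{thm:exact} uses $\Omega(k\varepsilon^{-p})$ bits.

(ii) Let $u,v$ be positive integers, $N\le n$, and $\varsigma\ge\Delta=|f(v+u)-f(v)|>0$. Consider datasets on $N$ keys in which one key $x$ has frequency $v$ or $v+u$ and the others have frequency $0$ or $u$. Estimating $f(\nu_x)$ in one pass with bias at most $\Delta/4$ and variance at most $\varsigma^2$ requires $\Omega(N\Delta^2/\varsigma^2)$ bits.
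\end{theorem}

In part (ii) take $u\le v$ and $N=\lfloor k(v/u)^p\rfloor\le n$, and let $f$ be bounded by a constant. The two-pass variance is at most $f(\nu_x)^2\|\boldsymbol w\|_1/((k-1)w_x)=O(1)$~\cite[Section 2.1]{CPW}. An unbiased sketch of size $\tilde O(k)$ can match this only if $|f(v+u)-f(v)|=\tilde O((u/v)^{p/2})$. Both theorems are proved in Appendix~\ref{app:lb}.

\subsection*{Conclusion}

The second pass of WORp is not needed for an exact sample, for unbiased estimates of regular functions, or for coordination when $p\le1$. It is needed for coordination when $p>1$, and for accurate unbiased estimates of rough functions. Our results are theoretical. The logarithmic factors are much larger than those of WORp, and the decoder scans the key domain. Reducing these costs is the main step toward a practical method. We also leave open the best dependence on $\varepsilon$ in Corollary~\ref{cor:lsh}.

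\appendix

\section{Rank correction: proof of Lemma~\ref{lem:rank}}\label{app:rank}

The function $G$ is entire. Let $s\in(0,4]$, and let $u$ be complex with $|u-1|\le1/(20L)$. Then $|p\log u|\le2.2|u-1|$ and $|u^p-1|\le2.4|u-1|$, so
\[
|\partial_sG(su^p)|=\gamma(s)\,\big|\exp\big(L(p\log u-s(u^p-1))\big)\big|\le2\gamma(s).
\]
Since $\partial_uG(su^p)=(ps/u)\,\partial_sG(su^p)$, we also have $|\partial_uG(su^p)|\le17\gamma(s)$. Hence $|G(su^p)-G(s)|\le\gamma(s)/L$. Cauchy's estimate gives, for $m\ge1$,
\begin{equation}\label{eq:cauchy}
|A_m(s)|\le(20L)^m\gamma(s)/L,\qquad|A'_m(s)|\le2(20L)^m\gamma(s).
\end{equation}
Suppose $\|\ba\|_\infty,\|\ba'\|_\infty\le3\eta$. This holds when $a_j=(1+\xi_j)/(1+\xi_0)-1$, and likewise for $\ba'$. The products of the first $m$ entries of $\ba$ and $\ba'$ differ by at most $m(3\eta)^{m-1}\|\ba-\ba'\|_\infty$. As $60L\eta\le0.006$, summing~\eqref{eq:cauchy} gives, on $[0,4]$,
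\begin{equation}\label{eq:phi}
|\Phi_{\ba}-G|\le61\eta\gamma,\qquad|\partial_s\Phi_{\ba}-\gamma|\le\gamma/2,\qquad|\Phi_{\ba}-\Phi_{\ba'}|\le21\gamma\|\ba-\ba'\|_\infty .
\end{equation}
In particular $\Phi_{\ba}$ is increasing, and $\Phi_{\ba}(0)=0$.

(i) Let $g\in[1/2,3]$. Since $|(\ln\gamma)'|\le4L$ on $[1/4,4]$, we have $\gamma(s)\ge0.9\gamma(g)$ for $|s-g|\le250\eta$. So $\Phi_{\ba}$ changes by more than $61\eta\gamma(g)$ on each half of this interval, and $|Y-g|\le250\eta$. The claims on $\Gamma=Y/(1+\xi_0)^p$ follow, using $\Phi_{\boldsymbol0}=G$.

(ii) The case $g=3$ above shows that $\Phi_{\ba}(5/2)<1$. For random $g$, the variable $G(g)$ is uniform. So given $\bxi$, the variable $Y$ has distribution function $\Phi_{\ba}$ on $[0,5/2]$. Now condition only on $\xi_0$, and let $u=1/(1+\xi_0)$. The $a_j$ are independent with mean $u-1$. Hence $Y$ has density $\sum_{m\le L}A'_m(s)(u-1)^m$ on $[0,5/2]$. By~\eqref{eq:cauchy}, this is within $2^{-L}\gamma(s)$ of $\partial_sG(su^p)$, the density of $g/u^p$. The latter has negligible mass above $5/2$. So the law of $\Gamma=Yu^p$ is at negligible distance from that of $g$.

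(iii) For $t>9/4$, both values are below $t$ except with negligible probability, by (i). For $0\le t\le9/4$, neither value has an atom at $t$, and $\Pr[\Gamma(\bxi,g)\le t]=\Phi_{\ba}(t(1+\xi_0)^p)$. By~\eqref{eq:phi} and $\max\gamma=O(\sqrt L)$, this is $O(L)$-Lipschitz in $\bxi$. Since $\Gamma$ is nondecreasing in $g$, the events $\Gamma(\bxi,g)\le t$ and $\Gamma(\bxi',g)\le t$ are nested. The probability we want is the difference of their probabilities. \qed

\section{Estimates: proof of Theorem~\ref{thm:est}}\label{app:est}

Normalize $\|f\|_\infty=1$. Use the notation of Section~\ref{sec:exact} with sample size $k+1$ and $\theta=\theta_{k+1}(\bnu)$. All estimates are bounded by $n^{O(1)}$, so negligible events contribute negligibly to their first two moments.

\emph{Accuracy of the levels.} Let $N_{xj}$ be the median of the row errors of $x$ at level $j$. It comes from the other keys and does not depend on $\ell_x$. For the analysis, define $V_{xj}$ for every $j\le J$ by rounding $\nu_x+b_x^{1/p}N_{xj}$. This agrees with the stored value when $j\le\ell_x$.

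Given~\eqref{eq:load}, the sum of $\min(1,2^j|z_y/\sigma|^p)$ over the keys with $\ell_y\ge j$ has mean at most $B/1000$. By a Chernoff bound and Lemma~\ref{lem:cs}, $|N_{xj}|\le\sigma2^{-j/p}$ for all $x$ and $j$, except with negligible probability. On the typical event, every $x\in S$ has $|z_x|^p\ge\max(\lambda^p,w_x/L)$. Rounding at most doubles the error. So, with $\eta_x=\eta\varepsilon_x/\varepsilon$,
\begin{equation}\label{eq:levels}
|V_{xj}/\nu_x-1|\le2\eta_x2^{-j/p}\quad(0\le j\le J),\qquad V_{xJ}=\nu_x .
\end{equation}

\emph{Bias.} For $x\in S$ write $\hat f_x=h(V_{xJ})+R_x$, where
\[
R_x=\sum_{j=1}^J\big(2^j\mathbf1[\ell_x\ge j]-1\big)\big(h(V_{xj})-h(V_{x,j-1})\big).
\]
For $x\notin S$ let $R_x=0$. Given all randomness except $\ell_x$, the mean of $R_x$ is zero. Put $U_x=\mathbf1[x\in S]h(\nu_x)$, with $h(0)=0$. Then $\hat f_x=U_x+R_x$ except with negligible probability.

Compute $f^*_x$ and $\tau$ from the seeds $\tilde\br$ of Theorem~\ref{thm:exact}. Outside a negligible event, $U_x=f_x^*$ unless $\tau<\tau_0$. We have $|f_x^*|\le1+1/\tau$, and $\Pr[\tau\le t]\le(t\|\boldsymbol w\|_1)^3$ since $k\ge2$. Hence
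\[
\E(U_x-f^*_x)^2=O(\tau_0\|\boldsymbol w\|_1^3)+\negl,\qquad \E(f_x^*)^2=O(\|\boldsymbol w\|_1^2).
\]
Choosing $\tau_0$ makes the first quantity smaller than any given inverse polynomial. This proves the bias bound, and lets us replace $U_x$ by $f_x^*$ in second moments.

\emph{Variance.} The $U_y$ do not depend on the levels, so they are uncorrelated with every $R_x$. It remains to bound $\E(\sum_x\beta_xR_x)^2$.

The logarithm of $1-e^{-|v|^p\bar\tau}$ is $p$-Lipschitz in $\ln|v|$, so $h$ is $\alpha$-regular, uniformly in $\bar\tau$. Condition on everything but $\ell_x$, and assume~\eqref{eq:levels}. Minkowski's inequality and $\alpha\ge p/2$ give
\[
(\E_{\ell_x}R_x^2)^{1/2}\le O(|U_x|)\sum_{j=1}^J2^{j/2}(\eta_x2^{-j/p})^\alpha=O(L\eta_x^\alpha|U_x|).
\]
Call two keys \emph{neighbors} if some row of a level table assigns them the same bucket, whatever their levels. If $x\ne y$ are not neighbors, then $R_y$ does not depend on $\ell_x$, so $\E_{\ell_x}[R_xR_y]=0$. The set $S$ is independent of these assignments. Given $S$ and the buckets of $x$, the other keys of $S$ are its neighbors independently, each with probability at most $2L^2/B\le1/k$. So $x$ has at most $L$ neighbors in $S$, except with negligible probability. Bounding each product of neighbors by the mean of their squares,
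\[
\E\Big(\sum_x\beta_xR_x\Big)^2\le O(L^3)\sum_x\beta_x^2\eta_x^{2\alpha}\,\E U_x^2+\negl .
\]
Finally, $L^3\eta_x^{2\alpha}\le\varepsilon_x^{2\alpha}$ by the choice of $\eta$. \qed

\section{Coordination: proof of Theorem~\ref{thm:coord}}\label{app:coord}

Apply the proof of Theorem~\ref{thm:exact} to both datasets. If $\delta\ge1$, use $\theta_k(\bnu)$ and $\theta_k(\bnu')$ respectively. If $\delta<1$, use their minimum $\theta$ for both. It is admissible for both because
\begin{equation}\label{eq:cap}
|\min(1,w_x/\theta)-\min(1,w'_x/\theta)|\le d_x .
\end{equation}
We obtain vectors $\hat\br,\hat\br'$ as in~\eqref{eq:rhat}, and an i.i.d.\ vector $\tilde\br$. Outside a negligible event, $\tilde\br=\hat\br$, $S=S(\bnu;\hat\br)$ and $S'=S(\bnu';\hat\br')$. So it suffices to compare $S(\bnu';\hat\br)$ with $S(\bnu';\hat\br')$.

Condition on everything except $\boldsymbol g$. The pairs $(\hat r_x,\hat r'_x)$ are then independent. Replace $\hat r_x$ by $\hat r'_x$ one key at a time. A step changes the sample, by two keys, only if the $k$-th smallest of the other ranks lies between the two ranks of $x$. Lemma~\ref{lem:rank}(iii) gives
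\[
\E|S(\bnu';\hat\br)\sd S(\bnu';\hat\br')|\le O(L)\sum_x\E\|\bxi_x-\bxi'_x\|_\infty+\negl .
\]
Since $\eta\le c_0\varepsilon/L^6$, the theorem follows from
\begin{equation}\label{eq:goal}
\sum_x\E\|\bxi_x-\bxi'_x\|_\infty\le O(\eta L^5k)\min(1,\delta)^{1/\bar p}+\negl .
\end{equation}
The left side is at most $\eta\,\E(|H|+|H'|)=O(\eta Lk)$, which settles the case $\delta\ge1$. From now on $\delta<1$, so the two datasets share $\theta$, $\lambda$ and $\sigma$.

\subsection{The error in one row}

Let $\psi(t)$ be $t/\sigma$ clipped to $[-1,1]$. The next lemma is where the cases $p\le1$ and $p>1$ differ.

\begin{lemma}\label{lem:row}
Fix a key $x$ and a row, and let $N,N'$ be the errors of its row estimates for $\bnu,\bnu'$. The pair $(N,N')$ is independent of $b_x$, and $\E|\psi(N)-\psi(N')|=O(\delta^{1/\bar p})+\negl$.
\end{lemma}
\begin{proof}
The errors involve only keys other than $x$, which gives the independence. Rescale both datasets so that $\sigma=1$. Then $\theta\ge1$ and $B\ge Lk\theta$. We move from $\bnu$ to $\bnu'$ in steps.

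First consider changing one key $y$ in the bucket of $x$. Condition on everything but $b=b_y$. Up to sign, the error is $t_0+vb^{-1/p}$, where $t_0$ is fixed and $v$ moves from $\nu_y$ to $\nu'_y$. Apart from the negligible event $b<e^{-L}$, the expected absolute change of $\psi$ is at most the integral over this range of
\[
\kappa(v)=\E\big[b^{-1/p};\ |t_0+vb^{-1/p}|\le1,\ b\ge e^{-L}\big]\le p|v|^{p-1}\int_It^{-p}\,dt .
\]
Here we substituted $t=|v|b^{-1/p}$ and used that $b$ has density at most $1$. The set $I$ is an interval of length at most $2$ inside $[|v|L^{-1/p},|v|e^{L/p}]$. The lower endpoint gives $\kappa(v)\le2pL/|v|$ for every $p$. For $p\le1$, the inequality $t^{-p}\le1+1/t$ also gives $\kappa(v)=O(L)|v|^{p-1}$.

We claim that if $p\le1$ or $\max(w_y,w'_y)\ge1$, the expected change is at most
\[
O(L)\,\frac{|\omega_y-\omega'_y|}{\max(w_y,w'_y,1)}+\negl\le O(L\theta)\,d_y+\negl .
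\]
If $\max(w_y,w'_y)<1$, integrate the second bound on $\kappa$. Otherwise we may assume that the fraction is below $1/2$, since $|\psi|\le1$. Then the two frequencies have the same sign and their weights are within a factor $2$, and we integrate the first bound. This proves the claim. Each key falls in the bucket of $x$ with probability $1/B$. So changing all these keys, one at a time, costs $O(L\theta k\delta/B)+\negl=O(\delta)+\negl$.

If $p>1$, the keys with $\max(w_y,w'_y)<1$ remain, and we change them together. They satisfy $|\nu_y-\nu'_y|^p\le2|\omega_y-\omega'_y|=2\theta d_y$. The error changes by a randomly signed sum $W$, over those in the bucket, and $\psi$ changes by at most $2\min(1,|W|)$. Averaged over the signs, $|W|$ is at most the $\ell_2$ norm of its terms, and hence at most their $\ell_p$ norm. By Jensen's inequality and~\eqref{eq:b},
\[
\E\min(1,|W|)\le\Big(\frac1B\sum_y\E\min(1,2\theta d_y/b_y)\Big)^{1/p}=O(\delta^{1/p})+\negl .\qedhere
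\]
\end{proof}

\subsection{Summing over keys}

Let $K=\{x:\max(|z_x|,|z'_x|)\ge\lambda/8\}$. For $x\in K$, let $\rho_x=|\nu_x-\nu'_x|/\max(|\nu_x|,|\nu'_x|)$. Let $D_x$ be the sum of $|\psi(N)-\psi(N')|$ for $x$ over all $O(L^2)$ rows, including those of the pilot table. Put $X=\sum_{x\in K}(\rho_x+D_x)$. We have
\[
\Pr[x\in K]\le O(L)\min\big(1,\max(w_x,w'_x)/\theta\big),\qquad\rho_x\le O(1)\,\frac{|\omega_x-\omega'_x|}{\max(w_x,w'_x)} .
\]
Thus $\rho_x\Pr[x\in K]=O(Ld_x)$ and $\E|K|=O(Lk)$. Membership of $x$ in $K$ depends only on $b_x$, so Lemma~\ref{lem:row} gives
\begin{equation}\label{eq:X}
\E X=O(L^3k\delta^{1/\bar p})+\negl .
\end{equation}
Assume the typical event for both datasets. Only keys of $H\cup H'$ contribute to~\eqref{eq:goal}. They are of three kinds.

\emph{Keys in $H\sd H'$.} For such a key, $b_x$ lies between $w_x/\lambda^p$ and $w'_x/\lambda^p$. Since $b_x\le L<\theta/\lambda^p=200L$, inequality~\eqref{eq:cap} bounds the probability of this by $200Ld_x$. These keys contribute $O(\eta Lk\delta)$ in expectation.

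\emph{Keys in $H\cap H'$ that own the same buckets in both runs.} In each main table, the two median errors have magnitude at most $\sigma$. They are unchanged by clipping, so they differ by at most $\sigma D_x$. Therefore
\[
|\xi_{xj}-\xi'_{xj}|\le\sigma D_x/\lambda+\sigma|1/z_x-1/z'_x|\le\eta(D_x+\rho_x).
\]
These keys contribute at most $\eta X$.

\emph{The other keys in $H\cap H'$.} Each contributes at most $2\eta$, so we count them. Condition on $\boldsymbol b$ and the pilot table, assuming only~\eqref{eq:load} and the majority of good pilot rows, for both datasets. By~\eqref{eq:load}, $|K|\le B$. Let $m_y=\ln\max(|\hat z_y|,\lambda/4)$ and $\Delta_y=\min(1,|m_y-m'_y|)$. For $y\in K$,
\[
\Delta_y\le\frac{2|\hat z_y-\hat z'_y|}{\max(|\hat z_y|,|\hat z'_y|)}\le\frac{4(|z_y-z'_y|+\sigma D_y)}{\max(|z_y|,|z'_y|)}=O(\rho_y+D_y).
\]
A key $x\in H\cap H'$ has priority at least $\lambda-\sigma>e\lambda/4$ in both runs. So it beats every key outside $K$. Its order with a key $y\in K$ is the order of $m_x+\upsilon_x$ and $m_y+\upsilon_y$. As $\upsilon_x-\upsilon_y$ has density at most $1$, this order differs between the runs with probability at most $\Delta_x+\Delta_y$. Independently, $x$ and $y$ share a bucket of some main table with probability at most $2L^2/B$. The buckets owned by $x$ can change only if both events occur for some $y$. Hence the expected number of keys of this kind is at most
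\[
\frac{2L^2}{B}\cdot2|K|\sum_{y\in K}\Delta_y\le O(L^2)\,\E[X\mid\boldsymbol b,\text{pilot table}].
\]

Adding the three contributions and using~\eqref{eq:X} proves~\eqref{eq:goal}. \qed

\section{Proofs of the lower bounds}\label{app:lb}

We use a standard form of the one-way lower bound for indexing. In each application, Alice's message is the memory of the algorithm after her part of the stream.

\begin{lemma}\label{lem:index}
Alice holds a uniform $\chi\in\{\pm1\}^N$ and sends $s$ bits, using shared randomness. Suppose Bob computes $Y_1,\dots,Y_N$ with $\frac1N\sum_i\E Y_i^2\le1$ and $\frac1N\sum_i\E[Y_i\chi_i]\ge\beta>0$. Then $s\ge\beta^2N/2$.
\end{lemma}
\begin{proof}
Let $\bar\chi_i$ be the mean of $\chi_i$ given Bob's view. The bits are independent, so the information the view has about them, summed over $i$, is at most $s$. Pinsker's inequality gives $\sum_i\E\bar\chi_i^2\le2s$. By Cauchy--Schwarz, $\beta N\le\sum_i\E[Y_i\bar\chi_i]\le\sqrt{2sN}$.
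\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
The idea is that a unit of frequency has relative weight $V^{-p}$ on an otherwise empty key, but about $1/V$ on a key of frequency about $V$. Coordination forces the algorithm to ignore units of the first kind. Correct sampling forces it to notice those of the second. Bob decides which are which after Alice has sent her message.

\emph{The protocol.} Alice has uniform bits $e_{ji}$ for $j\in[k]$ and $i\in[m]$, and gives key $(j,i)$ frequency $e_{ji}$. Bob adds $2k$ reference keys of frequency $V$. Independently for each $j$, he picks a uniform $i_j\in[m]$ and adds $t_j$ to key $(j,i_j)$. Here $t_j$ has law $q(t)\propto\min(t,V-t)^2$ on $\{1,\dots,V-1\}$. Extend $q$ by zero. The normalizing sum is $\Theta(V^3)$, so
\begin{equation}\label{eq:q}
\sum_t|q(t)-q(t-1)|=O(1/V),\qquad\sum_t\big(\sqrt{q(t)}-\sqrt{q(t-1)}\big)^2=O(1/V^2).
\end{equation}
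Write $e_j=e_{ji_j}$ and $\chi_j=2e_j-1$. Let $\hat F_j$ indicate that $(j,i_j)$ is in the output.

The \emph{clean} dataset has the same frequencies on the reference keys and the chosen keys, and zero elsewhere. Let $F_j$ be the same indicator when the algorithm runs on a canonical stream for the clean dataset. Both datasets have $\theta_k\ge V^p$, so their distance is at most $m/V^p$. The hypothesis and the choice of $m$ and $V$ give
\begin{equation}\label{eq:close}
\frac1k\sum_j\E|\hat F_j-F_j|\le\frac{Am}{V^p}+\frac{\varepsilon m^{1/p}}V+\frac{c_1}V\le\frac{3c_1}V .
\end{equation}
With the shared randomness and the $i_j$ fixed, define
\[
W_j=V\big(\E_{\boldsymbol t}F_j-\E_{\boldsymbol t,\boldsymbol e}F_j\big),\qquad\hat W_j=V\big(\E_{\boldsymbol t}\hat F_j-\E_{\boldsymbol t,\boldsymbol e}F_j\big).
\]
Bob can compute $\hat W_j$: he continues from Alice's message for every $\boldsymbol t$, and simulates every clean stream himself. We show that $W_j$ has bounded variance and constant correlation with $\chi_j$.

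\emph{Variance.} This step is the tensorization of maximal correlation~\cite{Wit}. Let $\bar q(v)=(q(v-1)+q(v))/2$ and $\phi(v)=(q(v-1)-q(v))/(2\bar q(v))$. Given $\chi_l$, the frequency $v_l=t_l+e_l$ has law $\bar q\,(1+\chi_l\phi)$. Under $\bar q$, the function $\phi$ has mean zero, $|\phi|\le1$, and $\E\phi^2=O(V^{-2})$ by~\eqref{eq:q}. The indicator $F_j$ is a function of $(v_1,\dots,v_k)$, so
\[
\E_{\boldsymbol t}F_j=\sum_{Q\subseteq[k]}\Big(\prod_{l\in Q}\chi_l\Big)\,\E_{\bar q^{\otimes k}}\Big[F_j\prod_{l\in Q}\phi(v_l)\Big].
\]
The products $\prod_{l\in Q}\phi(v_l)$ are orthogonal, and have squared norm $O(V^{-2})$ when $Q\ne\emptyset$. By Bessel's inequality, the squares of the coefficients with $Q\ne\emptyset$ sum to $O(V^{-2})$. Thus $\E W_j^2\le C_2$ for an absolute constant $C_2$.

\emph{Correlation.} We have $\E[W_j\chi_j]=V\,\E[F_j\chi_j]$. Fix the chosen keys and the frequencies $v_l$ for $l\ne j$. When $v_j=v$, the ideal sample of the clean dataset contains $(j,i_j)$ with probability $\pi(v)=\E[1-e^{-v^p\tau}]$, where $\tau$ is the $k$-th smallest of the other ranks.

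At most $3k$ other keys are present, each of weight at most $V^p$. So Markov's inequality gives $\Pr[\tau V^p\le1/12]\le1/4$. If $\tau V^p>3$, more than $k$ reference keys have rank above $3/V^p$, and this has probability at most $2e^{-3}$. Hence $\pi'(v)=\Omega(1/V)$ on $[V/4,V]$, and $\pi$ is increasing everywhere. The inclusion probability of the algorithm is within $c_1$ of $\pi$. By~\eqref{eq:q},
\[
\E[F_j\chi_j]\ge\frac12\sum_tq(t)\big(\pi(t+1)-\pi(t)\big)-O(c_1/V).
\]
So for small $c_1$ we have $\E[W_j\chi_j]\ge c_2$, where $c_2>0$ is an absolute constant.

\emph{Decoding.} Bob clips $\hat W_j$ to $[-C_3,C_3]$, where $C_3=4C_2/c_2$. Clipping $W_j$ changes it by at most $\E W_j^2/C_3\le c_2/4$ in expectation. Clipping is $1$-Lipschitz, so by~\eqref{eq:close} Bob's values have average correlation at least $3c_2/4-3c_1\ge c_2/2$ with the $\chi_j$. To predict bit $(j,i)$, he sets $i_j=i$ and picks the other indices at random. After division by $C_3$, Lemma~\ref{lem:index} with $N=km$ gives $s=\Omega(km)$.
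\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lbest}]
(i) Let $v=\lfloor c_3/\varepsilon\rfloor\ge1$ for a small constant $c_3$ depending on $p$, and let $N=\lfloor kv^p\rfloor$. Alice encodes $N$ bits as frequencies $1$ or $2$. To read bit $x$, Bob adds $v$ to key $x$. The other keys have total weight at most $4kv^p$. With constant probability, $x$ has rank at most $1/(8v^p)$ and fewer than $k$ other keys do, so $x$ is sampled. Its reported rank and the shared seed $r_x$ then determine $w_x$ within a factor $1\pm\varepsilon$, except with probability $n^{-c}$. This distinguishes frequency $v+1$ from $v+2$. Bob outputs the corresponding sign, or $0$ if $x$ is not sampled. Lemma~\ref{lem:index} gives $s=\Omega(N)$.

(ii) Alice encodes $N$ bits as frequencies $0$ or $u$. To read bit $x$, Bob adds $v$ to key $x$. Let $Y_x$ be the estimate minus $(f(v)+f(v+u))/2$, multiplied by the sign of $f(v+u)-f(v)$. Then $\E[Y_x\chi_x]\ge\Delta/4$ and $\E Y_x^2\le\varsigma^2+\Delta^2\le2\varsigma^2$. Apply Lemma~\ref{lem:index} to $Y_x/(\sqrt2\,\varsigma)$.
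\end{proof}

\end{document}
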